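# The approximation threshold for the calmness modulus of the optimal value in shortest path linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a linear program, restricted to solvable problems, is always calm. Gisbert, Cánovas, Parra and Toledo computed its calmness modulus from above under right-hand-side perturbations when the Slater condition holds, and bounded it otherwise. We determine how accurate an efficiently computable estimate can be for the shortest path problem, written with difference constraints in $n$ variables. For every $\varepsilon>0$, a deterministic polynomial-time algorithm approximates the modulus within a factor $\varepsilon n/\log n$. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $o(n/\log n)$. Achieving $n^{\gamma}$ is NP-hard for every $\gamma<1$. These lower bounds hold for problems with a unique optimal solution. They also apply to the modulus from below under canonical perturbations, for flow problems with an unbounded optimal set and the $\ell_1$ norm on the variables. For difference constraints with an arbitrary objective, we obtain the factor $\varepsilon n(\log\log n)^2/\log n$.

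**Keywords.** Calmness, optimal value, linear programming, shortest paths, hardness of approximation

**Mathematics Subject Classification:** 90C31, 90C05, 90C35, 68Q17, 68W25

## 1 Introduction

This paper deals with the family of linear programs

$$\begin{array}{lll}\pi: & \text{minimize} & c'x\\ & \text{subject to} & a_e'x\le b_e,\quad e\in T:=\{1,\dots,m\}.\end{array}\tag{1}$$

The vectors $a_e\in\mathbb R^n$ are fixed, and $\pi=(c,b)$ varies near a nominal value $\bar\pi=(\bar c,\bar b)$. We write $\mathcal F(b)$, $\vartheta(\pi)$ and $\mathcal F^{op}(\pi)$ for the feasible set, the optimal value and the optimal set. Perturbations are measured by $\|\pi\|:=\max\{\|c\|_*,\|b\|_\infty\}$, where $\|\cdot\|_*$ is dual to a given norm on $\mathbb R^n$.

Let $\vartheta^R$ be the restriction of $\vartheta$ to the set $\operatorname{dom}\mathcal F^{op}$ of solvable problems. This function describes *canonical perturbations*. For solvable $\bar\pi$, the function $\vartheta^R_{\bar c}:=\vartheta(\bar c,\cdot)$ on $\operatorname{dom}\mathcal F$ describes *right-hand-side (RHS) perturbations*. The *calmness moduli from above and from below* of a function $f$ at $\bar z$ are

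$$\overline{\operatorname{clm}}f(\bar z):=\limsup_{z\to\bar z}\frac{f(z)-f(\bar z)}{\|z-\bar z\|},\qquad \underline{\operatorname{clm}}f(\bar z):=\overline{\operatorname{clm}}(-f)(\bar z),$$

where $z$ stays in the domain of $f$ and $0/0:=0$. The larger of the two is $\operatorname{clm}f(\bar z)$. Our main object is

$$\kappa(\bar\pi):=\overline{\operatorname{clm}}\,\vartheta^R_{\bar c}(\bar b).$$

Gisbert, Cánovas, Parra and Toledo [6] sought implementable expressions for these moduli in terms of the nominal data. Let $k^-$ and $k^+$ be the least and the greatest $\ell_1$ norm of an extreme point of the dual optimal set. They proved that $\kappa(\bar\pi)\le k^+$. Equality holds under the *Slater constraint qualification* (SCQ), that is, when some point satisfies all constraints strictly. In that case the dual optimal set is bounded, so $\kappa(\bar\pi)$ can be found by linear programming. Two moduli are only estimated in [6]: $\kappa(\bar\pi)$ when SCQ fails, and $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)$ when $\mathcal F^{op}(\bar\pi)$ is unbounded.

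Our goal is to find out how far these estimates can be improved by expressions that can be evaluated in polynomial time. Put $V:=\{0,1,\dots,n\}$ and $x_0:=0$. We call (1) a *network problem* if each constraint has the form $x_v-x_u\le b_e$ with distinct $u,v\in V$. It is a *shortest path problem* if, in addition, the nominal objective is $x_s-x_t$ for distinct $s,t\in V$.

**Remark 1** In a shortest path problem, $-\vartheta(\bar c,b)$ is the distance from $s$ to $t$ when the arc $e=(u,v)$ has length $b_e$. Feasibility means that no cycle is negative, and SCQ fails when some cycle has length zero. Thus $\kappa(\bar\pi)$ is the greatest rate at which the distance can decrease without creating a negative cycle. We will see that $1\le\kappa(\bar\pi)\le n$, so an estimate within a factor $n$ requires no computation.

Our main result is that, for shortest path problems, polynomial time gains a factor of order $\log n$ over this trivial estimate (Theorem 4). Under the Exponential Time Hypothesis it gains no more (Theorem 2), even if $k^-$ and $k^+$ are known and the optimal solution is unique. For arbitrary network problems we locate the threshold up to a factor $(\log\log n)^2$ (Theorem 5). Allowing three coefficients $\pm1$ per constraint makes almost exponential factors NP-hard (Theorem 3). Theorem 6 gives lower bounds for the second estimated modulus.

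The work that followed [6] treats Lipschitz moduli of the optimal value [3, 7]. The closest complexity results that we know concern the worst finite optimal value over prescribed intervals of data. Computing it is NP-hard [8], and Rada et al. [13] proved this for flows with interval capacities by a reduction from the longest path problem. Hladík [9] studies a related worst-case derivative and bounds it in the degenerate case. APX-hardness for Lipschitz constants in parametric quadratic programming appears in [11]. In our setting $k^+$ is itself the length of a longest path, and so is hard to approximate by [1]. That fact does not settle the complexity of $\kappa(\bar\pi)$, and in our hard instances the longest path is explicit. To our knowledge, neither the lower bounds nor the algorithms below were known.

Several of our techniques have earlier sources. The reduction uses the idea behind paths with forbidden pairs [5], and trade-offs between time and ratio of a similar form were obtained for other problems in [2]. The algorithms use sampling of vertices along paths [14], two-point sampling [4] and McShane's extension formula [12].

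Section 2 collects the tools. Sections 3 and 4 treat RHS and canonical perturbations, respectively. Section 5 summarizes the results and relates them to the degree of degeneracy.

## 2 Preliminaries

All inputs are rational, all algorithms are deterministic, and $\log$ has base 2. An algorithm *approximates* a quantity $\kappa$ *within* $r(n)$ if, for all sufficiently large $n$, it returns a number in $[\kappa/r(n),\kappa]$. Multiplying by $r(n)$ gives an upper estimate of the same quality.

We use the *Exponential Time Hypothesis* (ETH) in the following form, which is equivalent to the usual one by the sparsification lemma [10]. There is $\eta_0>0$ such that 3-SAT cannot be decided in time $O(2^{\eta_0N})$, where $N$ is the number of variables plus the number of clauses.

### 2.1 Reduction to the active constraints

We need the following known facts.

**Theorem 1** (See [6, Theorems 2–5 and 7]) *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$.*

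*(i) The function $\vartheta^R$ is continuous on its domain, which is closed. If $b^j\to\bar b$ in $\operatorname{dom}\mathcal F$, then every point of $\mathcal F^{op}(\bar\pi)$ is a limit of points $x^j\in\mathcal F^{op}(\bar c,b^j)$.*

*(ii) $\underline{\operatorname{clm}}\,\vartheta^R_{\bar c}(\bar b)=k^-$ and $\kappa(\bar\pi)\le k^+$.*

*(iii) $\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)=\kappa(\bar\pi)+\min\{\|x\|:x\in\mathcal F^{op}(\bar\pi)\}$.*

*(iv) If $\mathcal F^{op}(\bar\pi)$ is bounded, then $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)=k^-+\max\{\|x\|:x\in\mathcal F^{op}(\bar\pi)\}$.*

Nominal problems are solvable throughout. Since $\kappa(\bar\pi)=0$ for $\bar c=0$, we assume $\bar c\ne0$ until Section 4. Fix $\bar x\in\mathcal F^{op}(\bar\pi)$, let $E\subset T$ be the set of constraints active at $\bar x$, and define

$$\vartheta_0(h):=\min\{\bar c'y: a_e'y\le h_e,\ e\in E\}.$$

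Call $h\in\mathbb R^E$ *consistent* if this problem is feasible. Its value is then finite, by the optimality conditions at $\bar x$.

**Lemma 1** *We have $\kappa(\bar\pi)=\max\{\vartheta_0(h): h\text{ consistent},\ \|h\|_\infty\le1\}$.*

**Proof.** Let $h$ be the restriction of $b-\bar b$ to $E$. If $b\in\operatorname{dom}\mathcal F$, then $h$ is consistent and $\vartheta(\bar c,b)\ge\vartheta(\bar\pi)+\vartheta_0(h)$.

Conversely, $y=0$ is optimal for $h=0$. By Theorem 1(i), the reduced problem has optimal solutions $y(h)$ tending to $0$ as $h\to0$ through consistent vectors. For $b$ near $\bar b$, the point $\bar x+y(h)$ also satisfies the constraints outside $E$.

Hence, near $\bar b$, we have $b\in\operatorname{dom}\mathcal F$ exactly when $h$ is consistent, and then $\vartheta(\bar c,b)-\vartheta(\bar\pi)=\vartheta_0(h)$. The result follows because $\vartheta_0$ is continuous and positively homogeneous on a closed cone. ■

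### 2.2 Return distances

For a network problem, let $G=(V,E)$ be the digraph with an arc $(u,v)$ for each active constraint $x_v-x_u\le\bar b_e$. It can be computed in polynomial time. Write $d(u,v)$ for the least number of arcs of a path from $u$ to $v$ in $G$, with $d(u,v)=+\infty$ if there is none. Paths are directed and simple. We may ignore the normalization $x_0=0$: after setting $\bar c_0:=-\sum_{v\ne0}\bar c_v$, the problem is invariant under adding a constant to all $x_v$.

Consider a shortest path problem, and give each arc a weight $w_e>0$. For an $s$–$t$ path $P$, let $G_P$ be obtained from $G$ by adding the reverse of every arc of $P$, with the same weight. The *return distance* $\rho(P)$ is the least weight of a path from $t$ to $s$ in $G_P$.

**Lemma 2** *For a shortest path problem,*

$$\max\{\vartheta_0(h): h\text{ consistent},\ |h_e|\le w_e\text{ for all }e\in E\}=\max_P\rho(P).$$

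**Proof.** Take $h$ as on the left, an optimal solution $y$, and an $s$–$t$ path $P$ of least $h$-length. By duality, the constraints of $P$ are active at $y$. Hence $y$ increases by at most $w_e$ along each arc $e$ of $G_P$, including the reversed ones. Summing from $t$ to $s$ gives $\vartheta_0(h)=y_s-y_t\le\rho(P)$.

Conversely, given $P$, put

$$p(v):=\min\{\rho(P),\ \text{distance from }v\text{ to }s\text{ in }G_P\}.\tag{2}$$

Then $p(u)-p(v)\le w_e$ for each arc $e=(u,v)$ of $G$, and $|p(u)-p(v)|\le w_e$ on $P$. Set $h_e:=p(u)-p(v)$ on $P$ and $h_e:=w_e$ elsewhere. The point $-p$ is feasible, and $P$ has $h$-length $-\rho(P)$. Therefore $\vartheta_0(h)\ge\rho(P)$. ■

Weights equal 1 unless stated otherwise. Lemmas 1 and 2 then give

$$\kappa(\bar\pi)=\max_P\rho(P)\in\{1,\dots,n\}.\tag{3}$$

The extreme dual optimal solutions are the incidence vectors of the $s$–$t$ paths of $G$. So $k^-$ and $k^+$ are the least and the greatest number of arcs of such a path.

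**Example 1** Let $G$ be a directed cycle through all of $V$ which contains the arc $(t,s)$. Then $k^+=n$ and $\kappa(\bar\pi)=1$. Thus $k^+$ can be as inaccurate as the trivial estimate.

### 2.3 Small sets meeting unknown blocks

Fix an integer $L$ with $1\le L\le n$ and a prime $M$ with $n+1\le M\le2(n+1)$. Put $K:=\lceil M/L\rceil$, so that $K=O(n/L)$.

A *block* is a subset of $V$ with $L$ elements. The *blocks of a path* are its first $L$ vertices, its next $L$ vertices, and so on, with an incomplete last group discarded. A path has at most $K$ blocks.

**Lemma 3** *(i) In time $2^{O(K)}n^{O(1)}$ one can list subsets of $V$ of size at most $3K$ such that, for any collection of at most $K$ blocks, some listed set meets all of them.*

*(ii) Suppose $8K^3\le M$. In time $2^{O(K\log^2K)}n^{O(1)}$ one can list, with repetitions, subsets of $V$ of size $O(K\log K)$ such that each block is missed by at most a fraction $K^{-2}$ of the list.*

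**Proof.** Regard $V$ as a subset of $\mathbb Z_M$. Choose $\zeta_0\in\mathbb Z_M$ and $\delta\in\mathbb Z_M\setminus\{0\}$ independently and uniformly, and put $\zeta_j:=\zeta_0+j\delta$ for $1\le j\le M$. This sequence enumerates $\mathbb Z_M$, and any two of its terms form a uniform pair of distinct residues.

For a fixed block, let $H_j$ count its elements among $\zeta_1,\dots,\zeta_j$. Its mean is $jL/M\ge j/K$. Its variance is at most its mean, because the indicators being summed are negatively correlated. By Chebyshev's inequality,

$$\Pr(H_j=0)\le K/j,\qquad \Pr\big(H_j<j/(2K)\big)\le4K/j.\tag{4}$$

(i) Assign to the index $j$ the cost $\omega(j):=1+\min\{i\ge0:j\le2^iK\}$. List the sets $\{\zeta_j:j\in I\}\cap V$ for all $(\zeta_0,\delta)$ and all $I\subset\{1,\dots,M\}$ of total cost at most $3K$.

If $\tau$ is the first index at which the sequence enters a given block, then (4) yields

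$$\mathbb E\,\omega(\tau)=1+\sum_{i\ge0}\Pr(\tau>2^iK)\le3.$$

So, for at most $K$ blocks, some $(\zeta_0,\delta)$ makes the total cost of their first indices at most $3K$. This proves the meeting property.

At most $2^iK$ indices have cost $i+1$, whence $\sum_j4^{-\omega(j)}\le K/2$. The number of sets $I$ is therefore at most

$$4^{3K}\prod_j\big(1+4^{-\omega(j)}\big)\le4^{3K}\exp(K/2).$$

They can be enumerated by backtracking.

(ii) Put $J:=8K^3$ and $g:=\lceil2K\ln(2K^2)\rceil$. List $\{\zeta_{j_1},\dots,\zeta_{j_g}\}\cap V$ for all $(\zeta_0,\delta)$ and all $(j_1,\dots,j_g)\in\{1,\dots,J\}^g$. The list has at most $M^2J^g$ members. By (4), the fraction that miss a given block is at most $4K/J+(1-1/(2K))^g\le K^{-2}$. ■

## 3 Approximability under RHS perturbations

### 3.1 Lower bounds

Let $\Phi$ be a 3-SAT formula with $\nu\ge1$ variables and $\mu\ge1$ clauses. Put $N:=\nu+\mu$ and fix a positive integer $L$. We build a digraph with *short* arcs $\to$ of weight 1 and *long* arcs $\Rightarrow$ of weight $L$.

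Start with vertices $\alpha_0,\dots,\alpha_\nu$ and $\beta_0,\dots,\beta_\mu$, where $s:=\alpha_0$ and $t:=\beta_\mu$.

1. For each of the two literals $\xi$ of the $i$-th variable, add two vertices and the arcs
$$\alpha_{i-1}\Rightarrow u_\xi^-\to u_\xi^+\Rightarrow\alpha_i,\qquad u_\xi^-\to s.$$
2. For each occurrence $o$ of a literal $\xi$ in the $j$-th clause, add two vertices and the arcs
$$\beta_{j-1}\Rightarrow v_o^-\to v_o^+\Rightarrow\beta_j,\qquad t\to v_o^+,\qquad v_o^-\to u^+_{\neg\xi}.$$
3. Add the arcs $\alpha_\nu\Rightarrow\beta_0$, $\ t\Rightarrow s$ and $s\to t$.

Every vertex lies on an $s$–$t$ path, so the digraph is strongly connected.

**Lemma 4** *If $\Phi$ is satisfiable, then $\max_P\rho(P)=L$. Otherwise, $\max_P\rho(P)\le5$.*

**Proof.** The single arc $s\to t$ has return distance 1. Let $P$ be any other $s$–$t$ path. It uses no arc entering $s$ or leaving $t$. It must therefore visit $\alpha_0,\dots,\alpha_\nu$, choosing one literal of each variable, and then move to $\beta_0$. After that it cannot use an arc $v_o^-\to u^+_{\neg\xi}$, since the only arc leaving $u^+_{\neg\xi}$ ends at an $\alpha_i$ already visited.

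Thus these paths correspond exactly to a truth assignment, which makes the chosen literals true, together with one chosen occurrence in each clause.

Suppose that $\Phi$ is unsatisfiable. Then $P$ chooses an occurrence $o$ of a false literal $\xi$, so it contains both $v_o^-\to v_o^+$ and $u^-_{\neg\xi}\to u^+_{\neg\xi}$. Consequently

$$t,\ v_o^+,\ v_o^-,\ u^+_{\neg\xi},\ u^-_{\neg\xi},\ s$$

is a path of weight 5 in $G_P$.

Now suppose that $\Phi$ is satisfiable, and let $P$ choose only occurrences of true literals. Follow the short arcs of $G_P$ from $t$.

- From $t$ they lead only to the vertices $v_o^+$.
- From $v_o^+$ they lead only to $v_o^-$, and only if $o$ was chosen.
- From a chosen $v_o^-$ they lead back to $v_o^+$, or to $u^+_{\neg\xi}$ with $\xi$ true.
- No short arc of $G_P$ leaves such a vertex $u^+_{\neg\xi}$.

Hence every path from $t$ to $s$ in $G_P$ uses a long arc, and $\rho(P)\ge L$. The arc $t\Rightarrow s$ shows that no return distance exceeds $L$. ■

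Replace every long arc by a path of $L$ short arcs. This preserves all return distances. Call the resulting digraph $G(\Phi,L)$, and let $\bar\pi(\Phi,L)$ be its shortest path problem with $\bar b=0$. Counting vertices and arcs gives

$$n=5\nu+7\mu+1+(4\nu+6\mu+2)(L-1),\qquad m-n=3\nu+8\mu+2,$$

and hence

$$L\le n\le m\le15NL,\qquad m-n\le8N.\tag{5}$$

By strong connectivity, $\mathcal F(\bar b)=\{0\}$ and all constraints are active. Moreover $k^-=1$ and $k^+=(2N+1)L+N$, whether or not $\Phi$ is satisfiable.

**Theorem 2** *Fix $\gamma\in(0,1)$. The following statements hold for shortest path problems with $\bar b=0$, $\mathcal F(\bar b)=\{0\}$ and $k^-=1$, even if $k^+$ is supplied with the input.*

*(i) It is NP-hard to approximate $\kappa(\bar\pi)$ within $n^\gamma$.*

*(ii) Under ETH, no polynomial-time algorithm approximates $\kappa(\bar\pi)$ within a factor $r(n)=o(n/\log n)$.*

*(iii) Under ETH, no algorithm approximates $\kappa(\bar\pi)$ within $n^\gamma$ in time $2^{o(n^{1-\gamma})}$.*

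**Proof.** By (3) and Lemma 4, an approximation within $L/7$ for $\bar\pi(\Phi,L)$ decides $\Phi$: the output is at least 7 exactly when $\Phi$ is satisfiable.

For (i) and (iii), take $L:=\lceil(7(15N)^\gamma)^{1/(1-\gamma)}\rceil$. This is polynomial in $N$, and (5) gives $n^\gamma\le L/7$ and $n^{1-\gamma}=O(N)$. Both statements follow.

For (ii), suppose that such an algorithm exists. Fix a rational $\eta>0$ and take $L:=\lceil2^{\eta N}\rceil$. By (5),

$$\frac n{\log n}\le\frac{15NL}{\eta N}=\frac{15L}{\eta}.$$

Hence $r(n)\le L/7$ for all large $N$. We can then decide $\Phi$ in time $(15NL)^C=O(2^{2C\eta N})$, where $C$ does not depend on $\eta$. For small $\eta$ this contradicts ETH. ■

With a third variable in each constraint, a long arc can be simulated much more economically.

**Theorem 3** *Fix $\gamma\in(0,1)$. It is NP-hard to approximate $\kappa(\bar\pi)$ within $2^{n^\gamma}$ for problems (1) in which $\bar b=0$ and each of the vectors $\bar c$, $a_e$ has at most three nonzero entries, all equal to $\pm1$.*

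**Proof.** Use the digraph of Lemma 4 with $L=2^J$. Keep the constraint of every short arc. For each long arc $e=(u,v)$, introduce new variables $y_1,z_1,\dots,y_J,z_J$ and the nominal constraints

$$y_1\le0,\qquad z_1\le0,\qquad x_v-x_u-y_J\le0,$$
$$y_{i+1}-y_i-z_i\le0,\qquad z_{i+1}-y_i-z_i\le0\qquad(1\le i<J).$$

Perturb their right-hand sides, and eliminate the new variables by giving each, in turn, its largest allowed value. What remains is $x_v-x_u\le h_e$, where $h_e$ is a linear form in the perturbations belonging to $e$. Its coefficients are nonnegative. By induction the coefficients in the bound for $y_i$ sum to $2^i-1$, so those of $h_e$ sum to $2^J$.

As $b$ ranges over the unit ball, the numbers $h_e$ of the long arcs thus range independently over $[-2^J,2^J]$. By Lemmas 1, 2 and 4, $\kappa(\bar\pi)=2^J$ if $\Phi$ is satisfiable, and $\kappa(\bar\pi)\le5$ otherwise.

There are $n\le19NJ$ variables. For $J:=\lceil(4(19N)^\gamma)^{1/(1-\gamma)}\rceil$ we get $n^\gamma\le J/4$, and so $2^J/2^{n^\gamma}\ge8$. ■

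### 3.2 A matching algorithm for shortest path problems

We look for a path with a large return distance by describing it on $O(n/L)$ vertices only. Trying all orders of these vertices would cost an extra logarithm in the exponent. The next definition lets us avoid this.

Let $U\subset V$ contain $s$ and $t$. A *sketch of height $q$* on $U$ consists of a map $\ell:U\to\{0,\dots,q\}$ and a permutation $\sigma$ of $U$ such that:

- (S1) $\ell(s)=0$, $\ell(t)=q$ and $\sigma(t)=s$;
- (S2) $\ell(u)\le\ell(v)+1$ whenever $u,v\in U$ and $d(u,v)\le5L$;
- (S3) $d(u,\sigma(u))\le2L$ and $\ell(\sigma(u))\le\ell(u)+1$ for all $u\in U\setminus\{t\}$.

**Lemma 5** *(i) If $U$ meets every block of an $s$–$t$ path $P$, then $U$ carries a sketch of height $\lfloor\rho(P)/(5L)\rfloor$.*

*(ii) From a sketch of height $q$ one obtains, in polynomial time, an $s$–$t$ path $Q$ with $\rho(Q)\ge\min\{L,q/4\}$.*

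**Proof.** (i) Take $p$ from (2) and put $\ell:=\lfloor p/(5L)\rfloor$. Let $\sigma$ send $t$ to $s$, send every other vertex of $U$ on $P$ to the next such vertex, and fix the rest of $U$. Then (S1) holds, and (S2) follows from $p(u)-p(v)\le d(u,v)$. Consecutive vertices of $U$ on $P$ are at most $2L$ arcs apart, and $p$ changes by at most 1 along each arc of $P$. This gives (S3).

(ii) Let $s=s_0,s_1,\dots,s_j=t$ be the cycle of $\sigma$ through $s$, and put $s_{j+1}:=t$. For $0\le i\le j$, let $R_i$ be a shortest path in $G$ from $s_i$ to $s_{i+1}$. Concatenate these paths and erase cycles to obtain $Q$. We claim that

$$u\in R_i,\quad v\in R_k,\quad d(u,v)\le L\quad\Longrightarrow\quad\ell(s_i)\le\ell(s_k)+2.\tag{6}$$

Indeed, $d(s_i,s_{k+1})\le2L+L+2L$, so $\ell(s_i)\le\ell(s_{k+1})+1\le\ell(s_k)+2$.

For each vertex $u$ of $Q$, choose $i(u)$ with $u\in R_{i(u)}$, taking $i(s)=0$ and $i(t)=j$. Put $\psi(u):=\ell(s_{i(u)})$. By (6), $\psi$ drops by at most 2 along any path of $G$ that joins two vertices of $Q$ and has at most $L$ arcs.

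Next let $(u,v)$ be an arc of $Q$, lying on $R_i$. Applying (6) with both vertices equal to $v$, and then with both equal to $u$, gives

$$\psi(v)\le\ell(s_i)+2\le\psi(u)+4.$$

So $\psi$ drops by at most 4 along a reversed arc.

If $\rho(Q)\le L$, a shortest $t$–$s$ path in $G_Q$ splits into at most $\rho(Q)$ pieces of these two kinds. Hence $q=\psi(t)-\psi(s)\le4\rho(Q)$. ■

**Lemma 6** *Given the distances $d$, a set $U$ and $q\le n$, one can find a sketch of height $q$ on $U$, or decide that none exists, in time $2^{O(|U|)}n^{O(1)}$.*

**Proof.** Call a pair $(u,v)\in U\times U$ *admissible* if it equals $(t,s)$, or if $u\ne t$ and $d(u,v)\le2L$. Consider sequences of pairs of subsets of $U$,

$$(\emptyset,\emptyset)=(B_{-1},Y_{-1}),\ (B_0,Y_0),\ \dots,\ (B_q,Y_q)=(U,U),$$

with $s\in B_0$ and $t\notin B_{q-1}$, such that for $0\le j\le q$:

- (a) $B_{j-1}\subset B_j$, $Y_{j-1}\subset Y_j$, and some bijection from $B_j\setminus B_{j-1}$ onto $Y_j\setminus Y_{j-1}$ uses only admissible pairs;
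- (b) $Y_{j-1}\subset B_j$;
- (c) $d(u,v)>5L$ for all $u\in U\setminus B_j$ and $v\in B_{j-1}$.

A sketch gives such a sequence through $B_j:=\{u:\ell(u)\le j\}$ and $Y_j:=\sigma(B_j)$. Conversely, given a sequence, put $\ell(u):=\min\{j:u\in B_j\}$ and let $\sigma$ be the union of the bijections in (a). Then (S1) holds, (c) gives (S2), and (a) and (b) give (S3).

There are $4^{|U|}$ pairs of subsets. Conditions (a)–(c) involve only consecutive pairs and can be tested in polynomial time, using bipartite matching for (a). It remains to search for a path in a layered digraph with at most $(q+2)4^{|U|}$ vertices. ■

**Theorem 4** *For shortest path problems and integers $L$ with $\sqrt n\le L\le n$, one can approximate $\kappa(\bar\pi)$ within $25L$ in time $2^{O(n/L)}$ times a polynomial in the input length. In particular, for each fixed $\varepsilon>0$, it can be approximated within $\varepsilon n/\log n$ in polynomial time.*

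**Proof.** Add $s$ and $t$ to each set listed in Lemma 3(i). For every resulting set and every $q\le n$, apply Lemma 6. Convert each sketch found into a path $Q$ by Lemma 5(ii), compute $\rho(Q)$, and return the largest value $Z$. The running time is as stated, and $Z\le\kappa(\bar\pi)$ by (3).

Let $P$ attain the maximum in (3). Some listed set meets all its blocks. By Lemma 5(i), the algorithm therefore finds a sketch of height $q=\lfloor\kappa(\bar\pi)/(5L)\rfloor$. Since $q\le n/L\le L$, we have $Z\ge\max\{1,q/4\}$. Thus

$$\kappa(\bar\pi)<5L(q+1)\le25LZ.$$

For the last assertion, take $L:=\lfloor\varepsilon n/(25\log n)\rfloor$. ■

For $1/2<\gamma<1$, Theorem 4 achieves the factor $n^\gamma$ in time $2^{O(n^{1-\gamma})}$ times a polynomial. So Theorem 2(iii) is also sharp in this range.

### 3.3 Network problems with an arbitrary objective

For $p:V\to\mathbb R$ and an arc $e=(u,v)$, write $\Delta_ep:=p(v)-p(u)$. Call $p$ a *potential* if $\Delta_ep\ge-1$ for all $e\in E$. Let $\Lambda$ be the set of flows $\lambda\in\mathbb R^E_+$ with net outflow $\bar c_v$ at every $v\in V$, and put

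$$W(p):=\max_{\lambda\in\Lambda}\sum_{e\in E}\lambda_e\min\{1,\Delta_ep\},\qquad D:=\sum_{v\in V}\max\{\bar c_v,0\}.$$

**Lemma 7** *The modulus $\kappa(\bar\pi)$ is the maximum of $W$ over all potentials. This maximum is attained at a potential with values in $[0,n]$, and it is at least $D$.*

**Proof.** By duality, $\vartheta_0(h)=\max_{\lambda\in\Lambda}(-h'\lambda)$ for consistent $h$. Suppose that $\|h\|_\infty\le1$ and that $y$ is feasible for $h$. Then $p:=-y$ is a potential with $-h_e\le\min\{1,\Delta_ep\}$, so $\vartheta_0(h)\le W(p)$.

Conversely, for a potential $p$, the vector $h_e:=-\min\{1,\Delta_ep\}$ has norm at most 1. The point $-p$ is feasible for it, and $\vartheta_0(h)=W(p)$. Lemma 1 now gives the first assertion.

Sort the values of a maximizing potential, shrink to 1 every gap between consecutive values that exceeds 1, and make the least value 0. This changes none of the numbers $\min\{1,\Delta_ep\}$ and puts all values in $[0,n]$. Finally, the indicator function of $\{v:\bar c_v<0\}$ is a potential with $W=D$. ■

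**Theorem 5** *For network problems and each fixed $\varepsilon>0$, one can approximate $\kappa(\bar\pi)$ within $\varepsilon n(\log\log n)^2/\log n$ in polynomial time.*

**Proof.** Take $L:=\lfloor\varepsilon n(\log\log n)^2/(14\log n)\rfloor$. For large $n$ we have $8K^3\le M$ and $K\log^2K=O(\log n)$. For every set $U$ listed in Lemma 3(ii) and every map $\ell:U\to\{0,\dots,K\}$, form

$$f(v):=\max\Big\{0,\ \max_{u\in U}\big(L\ell(u)-d(u,v)\big)\Big\}.$$

Both $f$ and $f/(5L)$ are potentials. Return the largest number $Z$ among $D$ and the values $W(f/(5L))$. This requires polynomially many linear programs, and $Z\le\kappa(\bar\pi)$ by Lemma 7.

Let $p$ be a maximizing potential with values in $[0,n]$, and let $\lambda$ attain $W(p)$. A cycle contributes at most $\sum\Delta_ep=0$ to the objective. We may therefore assume that $\lambda$ is a sum of path flows with weights $\lambda_P$, where $\sum_P\lambda_P=D$.

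Call a path *covered* by $U$ if $U$ meets all its blocks. Each path is left uncovered by at most a fraction $1/K$ of the list. Hence, for some listed $U$, the uncovered paths have total weight at most $D/K$. Use this $U$ and $\ell:=\lfloor p/L\rfloor$. Since $p(u)-p(v)\le d(u,v)$, the function $g:=p-f$ is nonnegative. Also $g<L$ on $U$.

Define the *loss* of a path as the sum over its arcs of

$$\min\{1,\Delta_ep\}-\min\{5L,\Delta_ef\}.$$

Each term is at most 2. We claim that a path from $u\in U$ to $v\in U$ with at most $2L$ arcs has loss at most $g(v)-g(u)$. If $\Delta_ef\le5L$ on all its arcs, this follows by telescoping. Otherwise the loss is at most $2L-(5L-2L)=-L$, which is less than $g(v)-g(u)$.

Now consider a covered path. If it has no block, its loss is at most $2L$. Otherwise, cut it at one vertex of $U$ in each block. By the claim, the inner pieces together lose at most $L$. The two end pieces have at most $3L$ arcs in total. So every covered path loses at most $7L$.

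Any other path loses at most $2n$. Since $n\le KL$,

$$\kappa(\bar\pi)-5L\,W\big(f/(5L)\big)\le7LD+2nD/K\le9LD.$$

Therefore $\kappa(\bar\pi)\le14LZ$. ■

## 4 Approximability under canonical perturbations

We first transfer the preceding results to the moduli that involve $\kappa(\bar\pi)$.

**Corollary 1** *(i) For any norm on $\mathbb R^n$, Theorem 2 also holds for $\operatorname{clm}\vartheta^R_{\bar c}(\bar b)$, $\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)$ and $\operatorname{clm}\vartheta^R(\bar\pi)$.*

*(ii) Theorems 4 and 5 also hold for $\operatorname{clm}\vartheta^R_{\bar c}(\bar b)$. With the maximum norm on $\mathbb R^n$, they hold for $\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)$ and, when $\mathcal F^{op}(\bar\pi)$ is bounded, for $\operatorname{clm}\vartheta^R(\bar\pi)$.*

**Proof.** In the instances of Theorem 2, $\mathcal F^{op}(\bar\pi)=\{0\}$ and $k^-=1\le\kappa(\bar\pi)$. By Theorem 1, all three moduli equal $\kappa(\bar\pi)$.

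In (ii), every term of Theorem 1 that is needed, other than $\kappa(\bar\pi)$, can be computed by linear programming. An approximation factor is preserved by adding a known nonnegative number, or by taking the maximum with one. ■

We turn to the second modulus that is only estimated in [6]. Give $\mathbb R^n$ the $\ell_1$ norm, and suppose that the nominal constraints include $x\ge0$. If $\mathcal F^{op}(\bar\pi)$ is bounded, Theorem 1(iv) gives $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)$ by linear programming. Without boundedness, the following holds.

**Theorem 6** *With the $\ell_1$ norm on $\mathbb R^n$, the three lower bounds of Theorem 2 hold for $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)$ on the class of problems that satisfy SCQ, include the constraints $x\ge0$, and have $\bar c=0$ and a totally unimodular matrix.*

**Proof.** Let $(V,E)=G(\Phi,L)$ and $\kappa_G:=\max_P\rho(P)$. Take a variable $x_e\ge0$ for each arc and put $\bar c=0$. At each vertex, impose two inequalities which say that the net inflow is within $|V|^{-2}$ of its value for a unit $s$–$t$ flow. The matrix is totally unimodular. A unit flow plus a strictly positive circulation is a Slater point.

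The recession cone of every nonempty $\mathcal F(b)$ consists of the nonnegative circulations. Hence $(c,b)$ is solvable exactly when $b\in\operatorname{dom}\mathcal F$ and $c$ has no negative cycle. Let $\mathcal C$ be the compact set of these $c$ with $\|c\|_\infty\le1$, and put

$$\tau:=\max_{c\in\mathcal C}\big(-\vartheta(c,\bar b)\big).$$

For $c\in\mathcal C$, let $y_v$ be the $c$-distance from $s$ to $v$. Then $y_s=0$, $|y_v|\le|V|$, and $y_v-y_u\le c_e$ for every arc $e=(u,v)$. Every $x\in\mathcal F(\bar b)$ therefore satisfies

$$c'x\ge\sum_{e=(u,v)}x_e(y_v-y_u)\ge y_t-1.$$

A shortest path gives $\vartheta(c,\bar b)\le y_t$. By Lemma 2, the maximum of $-y_t$ over $\mathcal C$ is $\kappa_G$. Thus $\kappa_G\le\tau\le\kappa_G+1$.

If a solvable $(c,b)$ lies at distance $\varepsilon>0$ from $\bar\pi$, then $c/\varepsilon\in\mathcal C$ and

$$\frac{\vartheta(\bar\pi)-\vartheta(c,b)}{\varepsilon}=-\vartheta(c/\varepsilon,b).$$

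By Theorem 1(i), $\vartheta^R$ is uniformly continuous on compact sets, so $\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)\le\tau$. Equality follows by keeping $b=\bar b$ and taking small multiples of a maximizer $c$.

By Lemma 4, the modulus is at least $L$ if $\Phi$ is satisfiable, and at most 6 otherwise. By (5), the number of variables lies between $L$ and $15NL$. The proof of Theorem 2 now applies unchanged. ■

## 5 Conclusions

Table 1 gathers the factors within which $\kappa(\bar\pi)$ can and cannot be approximated in polynomial time. Here $\varepsilon>0$ and $\gamma\in(0,1)$ are arbitrary constants.

**Table 1: Approximation of $\kappa(\bar\pi)$ in polynomial time**

| Class of problems | Achievable | Not achievable |
|---|---|---|
| Any matrix, under SCQ | exact value, by [6] | |
| Shortest path problems | $\varepsilon n/\log n$ | $o(n/\log n)$ under ETH; $n^\gamma$ unless P = NP |
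| Network problems | $\varepsilon n(\log\log n)^2/\log n$ | the same |
| At most three coefficients $\pm1$ per constraint | | $2^{n^\gamma}$ unless P = NP |

Unless P = NP, neither of the two estimates in [6] can be replaced by an exact formula that can be evaluated in polynomial time, even for totally unimodular matrices. For shortest path problems, under ETH, the best order of approximation is exactly $n/\log n$. We do not know whether the factor $(\log\log n)^2$ is needed for other objectives, and we have not proved upper bounds matching Theorems 3 and 6.

### 5.1 Calmness modulus and degree of degeneracy

Define the *degeneracy* at $\bar x$ as the number of active constraints minus the rank of their coefficient vectors. Very little degeneracy separates the exactly computable instances from those in which Theorem 4 is optimal.

**Corollary 2** *Consider shortest path problems given together with an optimal solution $\bar x$.*

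*(i) If the degeneracy is $O(\log n)$, then $\kappa(\bar\pi)$ can be computed exactly in polynomial time.*

*(ii) Assume ETH and let $g(n)/\log n\to\infty$. Then no polynomial-time algorithm approximates $\kappa(\bar\pi)$ within $o(n/\log n)$ on the instances of degeneracy at most $g(n)$.*

**Proof.** (i) The degeneracy $\delta$ equals the dimension, over the field with two elements, of the cycle space of the multigraph underlying $G$. The symmetric difference of two $s$–$t$ paths belongs to that space, so there are at most $2^\delta$ such paths. Enumerate them by backtracking, extending a partial path only when it can still be completed, and apply (3).

(ii) By (5), the instances used in the proof of Theorem 2(ii) have degeneracy $m-n\le8N\le(8/\eta)\log n$. For fixed $\eta$ and large $N$, this is at most $g(n)$. ■
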